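# On the Rigidity of Reproducing Kernel Hilbert Spaces of Exponentiated Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find out what the reproducing kernel Hilbert space of $e^K$ retains of a kernel $K$, we discard its norm and ask whether the remaining set of functions determines $K$ up to an additive constant. Among translation invariant kernels on $\mathbb R^d$, a kernel with an even log-concave spectral density $e^{-h}$ is so determined if and only if $\int h(\xi)(1+\|\xi\|)^{-d-2}d\xi=+\infty$. The Gaussian kernel passes this test narrowly. The proof rests on a characterization of inclusion for exponentiated kernels and on a sharp uniqueness theorem for bounded Laplace transforms. We also describe the opposite case, in which the space of $e^K$ is the same for all kernels equivalent to $K$. Finally, we tabulate the answers for the common kernels.

## 1. Introduction

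A reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ consists of a set of functions and a norm, and together they determine the kernel $K$ [1]. In learning and approximation, the set tells which targets a kernel can represent. It carries much less information than the kernel. For instance, the spectral density of a translation invariant kernel can be multiplied by any function lying between two positive constants without changing the set. Throughout this paper, inclusions and equalities of RKHS refer to the sets alone.

Zhang and Zhao [15] examined how inclusion behaves under operations on kernels. Sums and products preserve it. For the exponential, they showed that $\mathcal H_K\subseteq\mathcal H_G$ implies $\mathcal H_{e^K}\subseteq\mathcal H_{e^{\lambda G}}$, where $\lambda$ is the squared norm of the embedding [15, Theorem 5.5]. The presence of $\lambda$ suggests that the *set* $\mathcal H_{e^K}$ records something about the *norm* of $\mathcal H_K$. We ask whether it can record everything: does $\mathcal H_{e^K}=\mathcal H_{e^G}$ force $G-K$ to be constant?

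We answer this question among continuous translation invariant kernels on $\mathbb R^d$. If $K$ has an even log-concave spectral density $e^{-h}$, the answer is yes exactly when
$$
I(h):=\int_{\mathbb R^d}\frac{h(\xi)}{(1+\|\xi\|)^{d+2}}\,d\xi=+\infty. \tag{1.1}
$$
Nothing is assumed about the spectral measure of the competitor $G$. Thus the answer is yes for the Gaussian kernel, and still yes when $h$ grows like $\|\xi\|^2/\log\|\xi\|$. It is no when $h$ grows like $\|\xi\|^2/\log^{1+\varepsilon}\|\xi\|$, although the kernel is then entire.

We have not found this question in the literature. For finitely smooth kernels on spheres, it is known that nonlinear operations may leave the RKHS unchanged [3, 4]. In probabilistic terms, we are asking whether a compound Poisson law is determined by its density up to bounded factors. A result in the same spirit is Riedel's characterization of the normal law among infinitely divisible laws by its tail asymptotics [14]. Our inclusion criterion uses exponential tilting, as developed for saddlepoint approximations in [2, 5, 9, 10]. The main new ingredient is a uniqueness theorem for bounded Laplace transforms. For compactly supported functions on the line such a theorem is classical (see [13]), and for Gaussian decay it follows from the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [6, 8]. We find the exact threshold for all even convex weights in all dimensions.

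Section 2 treats kernels on an arbitrary set. Section 3 characterizes $\mathcal H_{e^K}\subseteq\mathcal H_{e^G}$ for a class of translation invariant kernels, and Section 4 is concerned with bounded Laplace transforms. The two are combined in Section 5 to prove the main theorem. The last section contains examples.

## 2. Characterizations

A *kernel* on a set $X$ is a positive semi-definite function on $X\times X$. We write $K\ll G$ when $G-K$ is a kernel. Powers and exponentials of kernels are taken pointwise. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1** ([1]; see also [15, Section 5]). *There holds $\mathcal H_K\subseteq\mathcal H_G$ if and only if $K\ll\lambda G$ for some $\lambda>0$. The relation $\ll$ between kernels is preserved by sums, products and pointwise limits.*

We first settle when exponentiation detects nothing of the norm. Call $K$ *insensitive* if $\mathcal H_{e^G}=\mathcal H_{e^K}$ for every kernel $G$ with $\mathcal H_G=\mathcal H_K$.

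**Proposition 2.2.** *For a kernel $K$ on $X$, the following are equivalent:*

1. *$K$ is insensitive;*
2. *$\mathcal H_{e^{2K}}\subseteq\mathcal H_{e^K}$;*
3. *$\mathcal H_{K^{n+1}}\subseteq\mathcal H_{(1+K)^n}$ for some $n\in\mathbb N$.*

*For $n$ as in (3), $\mathcal H_{e^K}=\mathcal H_{(1+K)^n}$.*

*Proof.* Taking $G=2K$ shows that (1) implies (2). Assume (2) and choose $n$ with $e^{2K}\ll2^ne^K$. Then
$$
\sum_{j>n}\frac{K^j}{j!}\ll2^{-n-1}e^{2K}\ll\frac12e^K,
\qquad\text{so}\qquad
\frac{K^{n+1}}{(n+1)!}\ll e^K\ll2\sum_{j\le n}\frac{K^j}{j!}\ll2(1+K)^n.
$$
This is (3). Assume (3). Then $(1+K)^{n+1}\ll C(1+K)^n$, and by iteration $K^j\ll(1+K)^{n+j}\ll C^j(1+K)^n$. Hence $e^{tK}\ll e^{Ct}(1+K)^n$ for all $t>0$. Comparing Taylor coefficients gives the reverse inclusion, so $\mathcal H_{e^{tK}}=\mathcal H_{(1+K)^n}$. If $\mathcal H_G=\mathcal H_K$, then $e^{K/t}\ll e^G\ll e^{tK}$ for some $t>0$, and (1) follows. $\Box$

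## 3. Translation Invariant Kernels

From now on, all kernels are continuous and translation invariant on $\mathbb R^d$. By the Bochner theorem they have the form
$$
K(x,y)=\int_{\mathbb R^d}e^{i(x-y)\cdot\xi}\,d\mu(\xi),\qquad G(x,y)=\int_{\mathbb R^d}e^{i(x-y)\cdot\xi}\,d\nu(\xi),
$$
with finite positive *spectral measures* $\mu,\nu$. Moreover, $K\ll\lambda G$ if and only if $\mu\le\lambda\nu$ [15, Proposition 3.1]. The spectral measure of $e^K$ is $\operatorname{Exp}\mu:=\sum_{n\ge0}\mu^{*n}/n!$.

The Laplace transform of a measure or density $\rho$ is
$$
L_\rho(\theta):=\int_{\mathbb R^d}e^{\theta\cdot\xi}\,d\rho(\xi),\qquad\theta\in\mathbb R^d.
$$
We put $L_K:=L_\mu$ and allow the value $+\infty$. Since $L_{e^K}=e^{L_K}$,
$$
\mathcal H_{e^K}\subseteq\mathcal H_{e^G}\quad\Longrightarrow\quad L_K\le L_G+S\ \text{ on }\mathbb R^d\text{ for some constant }S\ge0. \tag{3.1}
$$

The aim of this section is a converse to (3.1). By a *weight* we mean an even, convex, lower semicontinuous function $h:\mathbb R^d\to[0,+\infty]$ that vanishes at the origin, is finite near it, and tends to infinity at infinity. A weight satisfies $h(\xi)\ge c\|\xi\|-C$. Let $W_h$ be the kernel with spectral density $e^{-h}$. Up to constant factors, these are all the nonzero kernels with an even log-concave spectral density.

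We need a standard fact about log-concave densities (see, for example, [7, 11]) and a local limit estimate.

**Lemma 3.1.** *A log-concave probability density $f$ on $\mathbb R^d$ has a mean and a nonsingular covariance matrix. If these are zero and the identity, then $f(x)\le A_de^{-\|x\|/A_d}$ for all $x$, where $A_d$ depends only on $d$.*

**Lemma 3.2.** *Let $f$ be a probability density on $\mathbb R^d$ with mean zero and $f(x)\le Ae^{-\|x\|/A}$. For $M>0$ and $b\in\mathbb R^d$ with $1+\|b\|\le\sqrt M$, set*
$$
q(x):=\sum_{n\ge1}e^{-M}\frac{M^n}{n!}f^{*n}(x-nb).
$$
*There are positive constants $c,C,M_0$, depending only on $A$ and $d$, such that for $M\ge M_0$,*
$$
\frac{cM^{-d/2}}{1+\|b\|}\le q(Mb)\le\sup_xq(x)\le\frac{CM^{-d/2}}{1+\|b\|}.
$$

*Proof.* All constants here depend only on $A$ and $d$. The density $f$ is bounded by $A$, and a fixed ball carries most of its mass. Hence its covariance lies between two positive multiples of the identity. For the same reason, its characteristic function $\varphi$ satisfies
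$$
1-|\varphi(y)|=\min_{\alpha\in\mathbb R}\int\bigl(1-\cos(x\cdot y-\alpha)\bigr)f(x)\,dx\ge c\min(1,\|y\|^2).
$$
Also $\int|\varphi|^2\le C$, so Fourier inversion gives $f^{*n}\le Cn^{-d/2}$.

This bound does not use the mean. We may therefore apply it to $e^{\eta\cdot x}f(x)/L_f(\eta)$ with $\|\eta\|=1/(2A\sqrt n)$. Since $1\le L_f(\eta)\le1+C/n$, we obtain
$$
f^{*n}(x)\le Cn^{-d/2}e^{-c\|x\|/\sqrt n},\qquad n\ge1. \tag{3.2}
$$
The third moments of $f$ are bounded. By the above estimates on $\varphi$, the $L^1$ distance between $\varphi(y/\sqrt n)^n$ and its Gaussian limit thus tends to zero uniformly in $f$. Hence
$$
f^{*n}(x)\ge cn^{-d/2},\qquad\|x\|\le\sqrt n,\quad n\ge n_0. \tag{3.3}
$$

The Poisson probabilities $e^{-M}M^n/n!$ are at most $CM^{-1/2}$, and those with $|n-M|>M/2$ sum to at most $Ce^{-cM}$. The points $x-nb$ lie on a line with spacing $\|b\|$. So (3.2) yields
$$
q(x)\le Ce^{-cM}+CM^{-d/2}\min\bigl\{1,\ M^{-1/2}+\|b\|^{-1}\bigr\},
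$$
which gives the upper bound.

For the lower bound, keep the integers $n$ with $0\le n-M\le\sqrt M/(1+\|b\|)$. There are at least $\frac12\sqrt M/(1+\|b\|)$ of them. Each has Poisson probability at least $cM^{-1/2}$ and satisfies $\|Mb-nb\|\le\sqrt n$. Now apply (3.3). $\Box$

**Theorem 3.3.** *Let $h$ be a weight and suppose that $\mathcal H_K\subseteq\mathcal H_G=\mathcal H_{W_h}$. Then $\mathcal H_{e^K}\subseteq\mathcal H_{e^G}$ if and only if $L_K\le L_G+S$ on $\mathbb R^d$ for some constant $S\ge0$.*

*Proof.* Necessity is (3.1). For sufficiency, choose spectral densities $u,v$ of $K,G$ such that $u\le Cv$ and $ce^{-h}\le v\le Ce^{-h}$ everywhere. Put
$$
U:=\sum_{n\ge1}\frac{u^{*n}}{n!},\qquad V:=\sum_{n\ge1}\frac{v^{*n}}{n!}.
$$
We must show that $U(\zeta)\le CV(\zeta)$ for all $\zeta\in\mathbb R^d$. Constants below do not depend on $\zeta$.

By Lemma 3.1, the function $e^{\theta\cdot\xi-h(\xi)}$ decays exponentially whenever it is integrable. So the set $\{L_G<\infty\}$ is open, and $L_G$ is smooth on it. Furthermore, $L_G$ is lower semicontinuous, and it grows superlinearly because $v\ge c$ near the origin. Therefore $L_G(\theta)-\theta\cdot\zeta$ attains its minimum at a point $\theta$ with
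$$
\zeta=\nabla L_G(\theta)=\int\xi\,e^{\theta\cdot\xi}v(\xi)\,d\xi. \tag{3.4}
$$
Set $M:=L_G(\theta)$. The sublevel sets of $L_G$ are compact, so the points $\zeta$ for which $M$ is below a given bound form a bounded set. On a bounded set, $U$ is bounded above and $V$ is bounded away from zero. We may thus assume that $M$ is large.

Let $g(\xi):=e^{\theta\cdot\xi-h(\xi)}$, so that $cM\le\int g\le CM$. Evenness of $h$ and log-concavity of $g$ give
$$
\sqrt{g(\xi)}\int e^{-h/2}\le\sqrt{g(\xi)}\int\sqrt g\le\int g\Bigl(\frac{\xi+\eta}2\Bigr)d\eta=2^d\int g.
$$
Hence $\sup g\le CM^2$. Make a linear change of coordinates after which $g/\int g$ has identity covariance, and let $b_0$ be its mean in these coordinates. Its supremum is then at least $c$, by Chebyshev's inequality. So Lemma 3.1 gives $g(0)/\sup g\le Ce^{-c\|b_0\|}$. As $g(0)=1$, we conclude that
$$
\|b_0\|\le C\log M. \tag{3.5}
$$

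Put $u_1:=u+sv$ with $s:=\max\{0,1-L_K(\theta)/M\}$, and form $U_1$ from $u_1$ as $U$ was formed from $u$. The functions $e^{\theta\cdot\xi}u_1$ and $e^{\theta\cdot\xi}v$ are at most $Cg$. Their integrals are $M'\in[M,M+S]$ and $M$, respectively. Normalized to probability densities in the new coordinates, both are at most $Ce^{-c\|x-b_0\|}$. Their means $b'$ and $b$ are therefore within distance $C$ of $b_0$. By (3.5), Lemma 3.2 applies to the two centered densities, with a constant $A$ independent of $\zeta$.

Up to a common Jacobian factor, the two resulting functions $q$ are $e^{\theta\cdot\xi-M'}U_1(\xi)$ and $e^{\theta\cdot\xi-M}V(\xi)$. By (3.4), the point $\zeta$ has new coordinates $Mb$. The upper bound for the first function and the lower bound for the second give
$$
U(\zeta)\le U_1(\zeta)\le Ce^{M'-M}V(\zeta)\le Ce^SV(\zeta).\qquad\Box
$$

## 4. Bounded Laplace Transforms

By (3.1) and Theorem 3.3, our question leads to another: when can a rapidly decaying signed measure have a bounded Laplace transform? We show that the integral (1.1) decides this.

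For a weight $h$ and an integer $k\ge0$, let $p_k$ be the norm on $\mathbb R^d$ with unit ball $2^{-k}\{h\le2^k\}$. By convexity,
$$
p_k\le p_{k+1},\qquad p_k(\xi)\le\max\{2^k,h(\xi)\},\qquad p_k(\xi)\le2^k\iff h(\xi)\le2^k. \tag{4.1}
$$
The direction in which $h$ grows fastest may change from one level to the next. The following lemma lets us treat all levels at once.

**Lemma 4.1.** *Let $p_0\le p_1\le\cdots$ be any norms on $\mathbb R^d$. There are sets $\mathcal V_0,\mathcal V_1,\dots$, each of at most $d$ vectors, and a constant $C_d$ depending only on $d$, such that*
$$
C_d^{-1}p_l(\xi)\le\sum_{k\le l}\sum_{v\in\mathcal V_k}|v\cdot\xi|\le C_d\,p_l(\xi)\qquad\text{for all }l\ge0,\ \xi\in\mathbb R^d.
$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $\xi=(t,\eta)\in\mathbb R\times\mathbb R^{d-1}$. The norms $q_l(\eta):=\min_tp_l(t,\eta)$ increase with $l$. Let $\mathcal V_k'$ be the sets provided for them by the induction hypothesis, and put $N_k(\eta):=\sum_{v\in\mathcal V_k'}|v\cdot\eta|$.

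Set $l_0:=0$ and $a_i:=p_{l_i}(1,0)$, and let $l_{i+1}$ be the first $l$ with $p_l(1,0)\ge2a_i$. This sequence may terminate. In that case the last range $l_i\le l<l_{i+1}$ is infinite, and the sums below run over the terms that are defined.

By the Hahn–Banach theorem there is $y_i\in\mathbb R^{d-1}$ with $a_i|t-y_i\cdot\eta|\le p_{l_i}(t,\eta)$. Let $l_i\le l<l_{i+1}$ and let $t_*$ minimize $p_l(\cdot,\eta)$. Then $a_i|t_*-y_i\cdot\eta|\le q_l(\eta)$ and $p_l(t,\eta)\le q_l(\eta)+2a_i|t-t_*|$. Consequently,
$$
p_l(t,\eta)\le2a_i|t-y_i\cdot\eta|+3q_l(\eta)\le5p_l(t,\eta),\qquad l_i\le l<l_{i+1}. \tag{4.2}
$$
Taking $t=y_{i+1}\cdot\eta$, we get
$$
a_i|(y_{i+1}-y_i)\cdot\eta|\le p_{l_{i+1}}(t,\eta)\le3q_{l_{i+1}}(\eta)\le C\sum_{k\le l_{i+1}}N_k(\eta).
$$
By the Hahn–Banach theorem again, $y_{i+1}-y_i=\sum_{k\le l_{i+1}}y_{ik}$ for some vectors with $a_i|y_{ik}\cdot\eta|\le CN_k(\eta)$. Define
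$$
w_i:=y_i+\sum_{j\ge i}\sum_{k\le l_i}y_{jk},
\qquad\text{so that}\qquad
w_{i+1}-w_i=\sum_{j\ge i}\ \sum_{l_i<k\le l_{i+1}}y_{jk}.
$$
Since $a_j\ge2^{j-i}a_i$ for $j\ge i$, these series converge, and
$$
a_i|(w_i-y_i)\cdot\eta|\le Cq_{l_i}(\eta),\qquad
a_i|(w_{i+1}-w_i)\cdot\eta|\le C\sum_{l_i<k\le l_{i+1}}N_k(\eta). \tag{4.3}
$$

Let $\mathcal V_k$ consist of the vectors $(0,v)$ with $v\in\mathcal V_k'$, together with $a_i(1,-w_i)$ if $k=l_i$. Suppose that $l_m\le l<l_{m+1}$. The vectors of the first kind contribute a sum comparable to $q_l(\eta)$. For those of the second kind, the second estimate in (4.3) gives
$$
\begin{aligned}
a_m|t-w_m\cdot\eta|\le\sum_{i\le m}a_i|t-w_i\cdot\eta|
&\le2a_m|t-w_m\cdot\eta|+2\sum_{i<m}a_i|(w_{i+1}-w_i)\cdot\eta|\\
&\le2a_m|t-w_m\cdot\eta|+Cq_l(\eta).
\end{aligned}
$$
The total is thus comparable to $a_m|t-w_m\cdot\eta|+q_l(\eta)$. By the first estimate in (4.3) and by (4.2), this is comparable to $p_l(t,\eta)$. $\Box$

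**Lemma 4.2.** *If $h$ is a weight with $I(h)=+\infty$, then there are vectors $\theta_n\to0$ in $\mathbb R^d$ such that*
$$
\sum_n\|\theta_n\|^2=+\infty
\qquad\text{and}\qquad
\prod_n\max\{1,\sinh^4(\theta_n\cdot\xi)\}\le e^{h(\xi)},\quad\xi\in\mathbb R^d.
$$

*Proof.* Let $r_k$ be the radius of the largest ball about the origin in $\{h\le2^k\}$. From $h\le1+\sum_k2^k\chi_{\{h>2^k\}}$ we get $I(h)\le C+C\sum_k2^kr_k^{-2}$. So this series diverges.

Apply Lemma 4.1 to the norms in (4.1), and put $\beta_k:=\sum_{v\in\mathcal V_k}\|v\|$. The maximum of $p_l$ on the unit sphere is $2^l/r_l$. Hence
$$
\frac{2^{l/2}}{r_l}\le C_d\sum_{k\le l}2^{-(l-k)/2}\,2^{-k/2}\beta_k.
$$
Young's convolution inequality now shows that $\sum_k2^{-k}\beta_k^2=+\infty$.

Form the sequence $(\theta_n)$ by listing, for each $k$ and each $v\in\mathcal V_k$, the vector $2^{-k}v/(4C_d)$ exactly $2^k$ times. As $\mathcal V_k$ has at most $d$ elements, $\sum_n\|\theta_n\|^2=+\infty$.

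Let $h(\xi)<\infty$. If $h(\xi)\le2^k$, then the vectors of level $k$ satisfy $|\theta_n\cdot\xi|\le1/4$, so their factors in the product equal $1$. This settles the case $h(\xi)\le1$. Otherwise, let $l$ be the largest integer with $2^l<h(\xi)$. By (4.1), the product is at most
$$
\exp\Bigl(C_d^{-1}\sum_{k\le l}\sum_{v\in\mathcal V_k}|v\cdot\xi|\Bigr)\le e^{p_l(\xi)}\le e^{h(\xi)}.
$$
Finally, $\|\theta_n\|\le1/(4r_0)$. Multiply the $\theta_n$ by numbers in $(0,1]$ that tend to zero slowly enough to preserve the divergence. This does not increase the product. $\Box$

We come to the uniqueness theorem. Put
$$
\Theta_h:=\Bigl\{\theta\in\mathbb R^d:\ \sup_\xi\,\bigl(\theta\cdot\xi-h(\xi)\bigr)<\infty\Bigr\}.
$$

**Theorem 4.3.** *Let $h$ be a weight with $I(h)=+\infty$, and let $\rho$ be a signed measure with $\int e^h\,d|\rho|<\infty$. If $L_\rho$ is bounded on $\Theta_h$, then $\rho$ is supported in a proper linear subspace of $\mathbb R^d$. If in addition $h$ is radial, then $\rho$ is supported at the origin.*

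*Proof.* The idea is to transfer integrals against $\rho$ from $\mathbb R^d$ to $i\mathbb R^d$, where a quadratic form changes sign. We proceed in four steps.

(i) *A quadratic form.* Take the vectors $\theta_n$ of Lemma 4.2 for the weight $h/2$. Split the indices into consecutive finite blocks $\Lambda_j$ with $\sum_{n\in\Lambda_j}\|\theta_n\|^2\to1$. After passing to a subsequence of blocks,
$$
\sum_{n\in\Lambda_j}(\theta_n\cdot\xi)^2\longrightarrow P(\xi),
$$
where $P$ is a nonnegative quadratic form of trace one. We extend the dot product bilinearly to $\mathbb C^d$, so that $P(i\eta)=-P(\eta)$.

(ii) *Approximation of $e^{itP}$.* Fix $t\in\mathbb R$ and an integer $N>|t|$. With $\phi(w):=1+iw-w^2$, set
$$
F_j(\xi):=\prod_{n\in\Lambda_{j+1}\cup\dots\cup\Lambda_{j+N}}\phi\Bigl(\frac tN\sinh^2(\theta_n\cdot\xi)\Bigr),\qquad\xi\in\mathbb C^d.
$$
Near $s=0$ we have $\log\phi(\frac tN\sinh^2s)=\frac{it}Ns^2+O(|s|^4)$. Since $\theta_n\to0$, it follows that $F_j\to e^{itP}$ locally uniformly on $\mathbb C^d$, together with all derivatives.

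For real $w$,
$$
|\phi(w)|^2=1-w^2+w^4\le\max\{1,w^4\}.
$$
This has two consequences. First, $|F_j|\le e^{h/2}$ on $\mathbb R^d$. Second, since $\sinh^2(is)=-\sin^2s$, every factor of $F_j(i\eta)$ has modulus at most $1$ for $\eta\in\mathbb R^d$.

The $n$-th factor of $F_j(i\eta)$ is a fixed even trigonometric polynomial evaluated at $\theta_n\cdot\eta$. So its partial derivatives of order $m\ge1$ are bounded by $C_m\|\theta_n\|^2(1+\|\eta\|)$. By the Leibniz rule, for every multi-index $\alpha$,
$$
|\partial_\eta^\alpha[F_j(i\eta)]|\le C_{\alpha,N}(1+\|\eta\|)^{|\alpha|}\qquad\text{uniformly in }j. \tag{4.4}
$$

(iii) *Transfer to $i\mathbb R^d$.* For a Schwartz function $\psi$, put $\widetilde\psi(\eta):=\int e^{i\theta\cdot\eta}\psi(\theta)\,d\theta$. As $L_\rho$ is bounded on the convex set $\Theta_h$, the formula
$$
T(\widetilde\psi):=\int_{\Theta_h}L_\rho(\theta)\psi(\theta)\,d\theta
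$$
defines a tempered distribution $T$.

Choose $\delta>0$ with $\delta\|\xi\|\le h(\xi)/2+C$. Let $\psi$ be smooth with compact support in $\{\|\theta\|<\delta\}$, and put $\Psi(\xi):=\int e^{\theta\cdot\xi}\psi(\theta)\,d\theta$. Then $|\Psi|\le Ce^{h/2}$ on $\mathbb R^d$ and $\Psi(i\eta)=\widetilde\psi(\eta)$.

The function $F_j$ is a finite linear combination of exponentials $e^{\omega\cdot\xi}$, where $\omega=\sum m_n\theta_n$ is a finite sum with $|m_n|\le4$. Since $e^{4|s|}\le C\max\{1,\sinh^4s\}$, each of them is at most $C_je^{h/2}$ on $\mathbb R^d$. Thus $F_j\Psi$ is the Laplace transform of a finite combination $\psi_j$ of translates of $\psi$, and $e^{\theta\cdot\xi}\le C_je^{h(\xi)}$ for all $\theta$ in the support of $\psi_j$. In particular, this support lies in $\Theta_h$. Fubini's theorem gives
$$
\int F_j\Psi\,d\rho=\int_{\Theta_h}L_\rho\,\psi_j=T\bigl(F_j(i\,\cdot)\,\widetilde\psi\bigr).
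$$
Let $j\to\infty$. On the left, $|F_j\Psi|\le Ce^h$, so dominated convergence applies. On the right, (4.4) gives convergence in the Schwartz space. Therefore
$$
\int e^{itP}\,\Psi\,d\rho=T\bigl(e^{-itP}\,\widetilde\psi\bigr)\qquad\text{for all }t\in\mathbb R. \tag{4.5}
$$

(iv) *Conclusion.* Let $g$ be smooth with compact support in $(0,\infty)$. Write $g(s)=\int e^{its}\kappa(t)\,dt$ with a Schwartz function $\kappa$. The Schwartz seminorms of $e^{-itP}\widetilde\psi$ grow polynomially in $t$, so we may integrate (4.5) against $\kappa$. As $P\ge0$ on $\mathbb R^d$, the result is
$$
\int g(P)\,\Psi\,d\rho=T\bigl(g(-P)\,\widetilde\psi\bigr)=0.
$$
Since $\psi$ is arbitrary, the Laplace transform of $g(P)\rho$ vanishes near the origin, whence $g(P)\rho=0$. Since $g$ is arbitrary, $\rho$ is supported in the proper subspace $\{P=0\}$.

If $h$ is radial, the same argument applies to every rotation of the sequence $(\theta_n)$. Then $\rho$ is supported in every rotation of this subspace, hence at the origin. $\Box$

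The divergence of $I(h)$ cannot be weakened. To see this, we adapt the outer function construction of Paley and Wiener [12] to a quadrant.

**Proposition 4.4.** *If $h$ is a weight with $I(h)<\infty$, then there is a continuous, real, even function $\rho\not\equiv0$ such that $|\rho|\le e^{-h}$ and $L_\rho$ converges absolutely and is bounded on $\mathbb R^d$.*

*Proof.* Let $\bar h(r):=\sup_{\|\xi\|\le r}h(\xi)$. If $0\le a<\bar h(r)$, then by convexity $h>a$ on a half-space at distance $r$ from the origin. So the mean of $h$ over the sphere of radius $2r$ is at least $c\bar h(r)$, and $\int_1^\infty\bar h(r)r^{-3}dr<\infty$. Consequently the function
$$
\gamma(x):=2\bar h\bigl(\sqrt{d|x|}\bigr)+2|x|^{3/4}
$$
satisfies $\int_{\mathbb R}\gamma(x)(1+x^2)^{-1}dx<\infty$.

Let $\Phi$ be a zero-free holomorphic function on the upper half-plane such that $-\log|\Phi|$ is the Poisson integral of $\gamma$ and $\Phi(i)>0$. The set $\{x\in\mathbb R:|x|\ge|w|\}$ has harmonic measure $1/2$ at $w$, so $|\Phi(w)|\le e^{-\gamma(|w|)/2}$. The function $f(z):=\Phi(z^2+i)$ is holomorphic near the closed first quadrant. In that quadrant $|z^2+i|\ge|z|^2$, so
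$$
|f(z)|\le\exp\bigl(-\bar h(\sqrt d\,|z|)-|z|^{3/2}\bigr).
$$

Put $s(t):=\operatorname{Re}f(|t|)$ for $t\in\mathbb R$. Rotating the ray of integration onto the imaginary axis gives
$$
L_s(\theta)=2\operatorname{Re}\int_0^\infty\cosh(\theta t)f(t)\,dt
=2\operatorname{Re}\Bigl(i\int_0^\infty\cos(\theta t)f(it)\,dt\Bigr),
$$
which is bounded for $\theta\in\mathbb R$. Take $\rho(\xi):=\prod_{j=1}^ds(\xi_j)$. Then $L_\rho$ is bounded, $\rho(0)>0$, and
$$
|\rho(\xi)|\le\exp\bigl(-\bar h(\sqrt d\,\max_j|\xi_j|)\bigr)\le e^{-h(\xi)}.\qquad\Box
$$

## 5. Rigid Kernels

Adding a constant to $K$ multiplies $e^K$ by a positive number and leaves $\mathcal H_{e^K}$ unchanged. We call $K$ *rigid* if this is the only freedom, that is, if every continuous translation invariant kernel $G$ with $\mathcal H_{e^G}=\mathcal H_{e^K}$ differs from $K$ by a constant. The following is the main result of the paper.

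**Theorem 5.1.** *Let $h$ be a weight and let $K$ have spectral measure $\mu$.*

1. *Suppose that $I(h)=+\infty$ and $\int e^h\,d\mu<\infty$. If $\mu$ is absolutely continuous, or if $h$ is radial, then $K$ is rigid.*
2. *Suppose that $I(h)<\infty$ and $\mathcal H_{W_h}\subseteq\mathcal H_K$. Then $K$ is not rigid.*

*In particular, a kernel with $\mathcal H_K=\mathcal H_{W_h}$ is rigid if and only if $I(h)=+\infty$.*

*Proof.* (1) Let $\mathcal H_{e^G}=\mathcal H_{e^K}$, and let $\nu$ be the spectral measure of $G$. By (3.1), for some $S$,
$$
L_\nu\le L_\mu+S\qquad\text{and}\qquad L_\mu\le L_\nu+S. \tag{5.1}
$$
We first show that $\nu$ inherits the decay of $\mu$. Fix $k\ge0$. By Auerbach's lemma, there are vectors $e_1,\dots,e_d$ with
$$
\max_j|e_j\cdot\xi|\le p_k(\xi)\le d\max_j|e_j\cdot\xi|.
$$
Since $p_k\le2^k+h$, we get from (5.1) that $L_\nu(\pm e_j)\le Ce^{2^k}$, with $C$ independent of $k$. By (4.1) and Markov's inequality,
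$$
\nu\Bigl\{\xi:h\Bigl(\frac{\xi}{2d}\Bigr)>2^k\Bigr\}\le\sum_{j=1}^d\nu\{\xi:|e_j\cdot\xi|>2^{k+1}\}\le Ce^{-2^k}.
$$
Thus the weight $h_1(\xi):=\frac14h(\xi/(2d))$ satisfies $\int e^{h_1}d(\mu+\nu)<\infty$. It also has $I(h_1)=+\infty$.

On $\Theta_{h_1}$ both $L_\mu$ and $L_\nu$ are finite, so $|L_{\nu-\mu}|\le S$ there. By Theorem 4.3, $\nu-\mu$ is supported in a proper subspace, and at the origin if $h$ is radial. If $\mu$ is absolutely continuous, then $\nu\le\operatorname{Exp}\nu\le C\operatorname{Exp}\mu$ shows that $\nu$ is absolutely continuous away from the origin. So $\nu-\mu$ is again supported at the origin. In both cases, $G-K$ is constant.

(2) By Lemma 2.1, $K=K_0+K_1$, where $K_0=\varepsilon W_h$ for some $\varepsilon>0$ and $K_1$ is a kernel. Take $\rho$ from Proposition 4.4, and let $G_0$ be the kernel with spectral density $\varepsilon(e^{-h}+\rho/2)$. Then $\mathcal H_{G_0}=\mathcal H_{K_0}=\mathcal H_{W_h}$ and $L_{G_0}=L_{K_0}+\frac\varepsilon2L_\rho$. Theorem 3.3, applied in both directions, gives $\mathcal H_{e^{G_0}}=\mathcal H_{e^{K_0}}$.

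Multiplying both kernels by $e^{K_1}$, we obtain $\mathcal H_{e^G}=\mathcal H_{e^K}$ for $G:=G_0+K_1$. The difference $G-K$ is the Fourier transform of a nonzero integrable function, so it is not constant.

The last assertion follows from (2), and from (1) applied to the weight $h/2$. $\Box$

The compound Poisson law with Lévy measure $\mu$ is the normalization of $\operatorname{Exp}\mu$. The theorem can therefore be restated as follows.

**Corollary 5.2.** *Let $Q$ be the compound Poisson law with Lévy density $e^{-h}$, where $h$ is a weight. There is a compound Poisson law $Q'\ne Q$ with $cQ\le Q'\le CQ$ for some $c,C>0$ if and only if $I(h)<\infty$.*

An irregular spectral measure may satisfy neither hypothesis of Theorem 5.1 for any weight. We do not claim a criterion for such measures.

## 6. Examples

We apply the results to the translation invariant kernels compared in [15, Section 3], and to one borderline family. Let $\gamma,\tau,\alpha,\beta,\sigma>0$ and $p\in2\mathbb N$, and write $z=x-y$. The kernels are:

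- the sinc kernel, whose spectral density is constant on $[-\pi,\pi]^d$ and zero elsewhere;
- the Gaussian kernel $G_\gamma=\exp(-\|z\|^2/\gamma)$;
- the ANOVA kernel $A_\tau=\sum_j\exp(-z_j^2/\tau)$;
- the kernel $W_{h_\alpha}$, where $h_\alpha(\xi):=\int_0^{\|\xi\|}s\,\bigl(\log(e^\alpha+s)\bigr)^{-\alpha}ds$;
- the inverse multiquadric $M_\beta=(1+\|z\|^2)^{-\beta}$;
- the exponential kernels $E_\sigma=\exp(-\|z\|_1/\sigma)$ and $\mathcal E_\sigma=\exp(-\|z\|/\sigma)$;
- the B-spline kernel $B_p$, whose spectral density $b_p$ is proportional to $\prod_j(\sin(\xi_j/2)/\xi_j)^p$.

**Theorem 6.1.** *These kernels have the following properties.*

| $K$ | rigid | insensitive |
|---|---|---|
| sinc, $G_\gamma$, $A_\tau$ | yes | no |
| $W_{h_\alpha}$ | iff $\alpha\le1$ | no |
| $M_\beta$ | no | no |
| $E_\sigma$, $\mathcal E_\sigma$ | no | yes, with $\mathcal H_{e^K}=\mathcal H_{1+K}$ |
| $B_p$ | no | yes, with $\mathcal H_{e^K}=\mathcal H_{(1+K)^2}$ |

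*Proof.* (i) The spectral measure of $A_\tau$ is a sum of one-dimensional Gaussian measures on the coordinate axes. So Theorem 5.1(1) applies to all three kernels of the first row, with the radial weight $\varepsilon\|\xi\|^2$ for a small $\varepsilon>0$.

(ii) The integrand defining $h_\alpha$ is increasing, so $h_\alpha$ is a weight. At infinity it is comparable to $\|\xi\|^2/\log^\alpha\|\xi\|$. Hence $I(h_\alpha)=+\infty$ exactly when $\alpha\le1$.

(iii) The spectral density of $M_\beta$ is a positive multiple of
$$
\int_0^\infty t^{\beta-d/2-1}\exp\Bigl(-\frac{\|\xi\|^2}{4t}-t\Bigr)dt.
$$
Restricting the integral to $1+\|\xi\|\le t\le2+\|\xi\|$ shows that it is at least $ce^{-2\|\xi\|}$. By Theorem 5.1(2), $M_\beta$ is not rigid.

(iv) If $K$ is insensitive, then $2L_K\le L_K+S$ by (3.1), so $L_K$ is bounded on the set where it is finite. In the first two rows, $L_K$ is finite and unbounded on $\mathbb R^d$. For $M_\beta$, it equals $(1-\|\theta\|^2)^{-\beta}$ on the open unit ball. None of these kernels is insensitive.

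(v) For $a>m$, the function $w(\xi)=(1+\|\xi\|)^{-a}$ on $\mathbb R^m$ satisfies $w*w\le Cw$. The spectral densities of $\mathcal E_\sigma$ and $E_\sigma$ are comparable to $(1+\|\xi\|)^{-d-1}$ and $\prod_j(1+|\xi_j|)^{-2}$, respectively. So $K^2\ll CK$ for both, and Proposition 2.2 applies with $n=1$.

(vi) Put $w(\xi):=\prod_j(1+|\xi_j|)^{-p}$. Then $b_p\le Cw$, whence $b_p^{*3}\le Cw$. On the other hand, $b_p\ge c$ on $[-1,1]^d$, and the integral of $b_p$ over $\xi+[-1,1]^d$ is at least $cw(\xi)$. So $b_p*b_p\ge cw$. Therefore $B_p^3\ll CB_p^2$, and Proposition 2.2 applies with $n=2$.

Finally, a nonconstant insensitive kernel is not rigid, as one sees by taking $G=2K$. $\Box$

## References

[1] N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* **68** (1950), 337–404.

[2] O. E. Barndorff-Nielsen and C. Klüppelberg, Tail exactness of multivariate saddlepoint approximations, *Scand. J. Statist.* **26** (1999), 253–264.

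[3] A. Bietti and F. Bach, Deep equals shallow for ReLU networks in kernel regimes, *International Conference on Learning Representations*, 2021.

[4] L. Chen and S. Xu, Deep neural tangent kernel and Laplace kernel have the same RKHS, arXiv:2009.10683.

[5] P. Embrechts, J. L. Jensen, M. Maejima and J. L. Teugels, Approximations for compound Poisson and Pólya processes, *Adv. in Appl. Probab.* **17** (1985), 623–637.

[6] A. Fernández-Bertolin and L. Vega, A theorem concerning Fourier transforms: a survey, arXiv:2507.08370.

[7] D. Fresen, A multivariate Gnedenko law of large numbers, *Ann. Probab.* **41** (2013), 3051–3080.

[8] G. H. Hardy, A theorem concerning Fourier transforms, *J. London Math. Soc.* **8** (1933), 227–231.

[9] J. L. Jensen, Uniform saddlepoint approximations, *Adv. in Appl. Probab.* **20** (1988), 622–634.

[10] J. L. Jensen, Uniform saddlepoint approximations and log-concave densities, *J. Roy. Statist. Soc. Ser. B* **53** (1991), 157–172.

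[11] A. K. H. Kim and R. J. Samworth, Global rates of convergence in log-concave density estimation, *Ann. Statist.* **44** (2016), 2756–2779.

[12] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*, American Mathematical Society, New York, 1934.

[13] A. G. Ramm, A uniqueness theorem for entire functions, arXiv:1001.0367.

[14] M. Riedel, On the one-sided tails of infinitely divisible distributions, *Math. Nachr.* **70** (1975), 155–163.

[15] H. Zhang and L. Zhao, On the inclusion relation of reproducing kernel Hilbert spaces, arXiv:1106.4075.
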